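# The exact worst-case cost of trial-specific baselines in a logistic model of neuronal interactions

Claude

*Autonomous unpublished manuscript*

**Abstract** Logistic models for detecting neuronal interactions usually treat trials as replicates, although excitability changes from trial to trial. We give each of $J$ trials its own unknown baseline, and let the covariates respond in any way to that baseline and to past spikes. The interactions are then known not to be identified, whatever the number $T$ of bins per trial. We determine how much is lost, assuming bounded baselines, total interaction strength at most $b$, and bounded covariates that retain a little randomness. For a fixed number of covariates, the largest difference in interactions that no amount of data can reveal is $\rho_*^T$, up to a factor of order $T^2$. The base $\rho_*$ has a closed form, and equals $\tanh(b/2)$ when the range of baselines contains zero. In that case, for one covariate and $J\ge T\to\infty$, the worst-case loss of information amounts to the last $T^*=\log J/\{2\log\coth(b/2)\}$ bins of every trial. If $T/T^*$ tends to a limit in $(0,1)$, the rate $J^{-1/2}$ is unattainable. If the ratio stays above one and an averaging condition holds, an explicit estimator has the efficient variance for $T-T^*$ bins, and no estimator does uniformly better. For sparse interactions among many candidates, a one-pass $L_1$-constrained algorithm attains the lasso rate plus an exponentially small term, given enough bins and trials, without stationarity or mixing.

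## 1 Introduction

A central difficulty in reading interactions from multi-electrode recordings is that neurons covary without interacting. Brody (1999) showed that shared changes of excitability across trials produce covariogram peaks. A regression on spike histories is exposed to the same effect, since the spikes of other neurons reveal the excitability of the trial. Existing remedies model the variation (Ventura et al. 2005) or test a null hypothesis by jittering spikes (Amarasingham et al. 2012).

Zhao et al. (2012) proposed an $L_1$-regularized logistic model for short-term interactions and applied it to hundreds of trials of 200 or 300 ms. They assumed that the trials were homogeneous replicates. They noted that across-trial variation brings many extra parameters, and that they lacked confidence procedures. The natural extension gives each neuron a free baseline on each trial. Fitting these baselines, however, causes a bias, typically of order $1/T$, that further trials do not remove (Neyman and Scott 1948; Nickell 1981).

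This problem has been studied mostly in econometrics. The baselines can often be eliminated exactly when the covariates are lagged responses or do not react to the response (Honoré and Kyriazidou 2000; Honoré and Weidner 2020; Dano 2023). In a recurrent circuit the covariates do react, partly through unrecorded neurons. For such unrestricted *feedback*, Bonhomme et al. (2023) proved that the logistic coefficient is not identified for any $T$, so the exact moment conditions of Bonhomme et al. (2025) are unavailable. They found numerically that the identified set shrinks quickly with $T$, but cautioned that other feedback could make it larger.

For growing $T$, bias corrections remove a fixed number of powers of $1/T$ (Hahn and Kuersteiner 2011; Dhaene and Jochmans 2015; Bonhomme et al. 2024). Dhaene and Weidner (2023) and Beyhum et al. (2026) obtain rapidly vanishing bias when the law of the whole response sequence, given the covariates and baseline, is specified. High-dimensional guarantees for spiking networks, such as those of Hall et al. (2019), assume a constant baseline.

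In this paper we find the worst-case cost of unknown baselines under unrestricted feedback. Throughout, the parameters are bounded and the covariates are not perfectly predictable.

First, we obtain in closed form the exponential rate at which the largest identified set shrinks, for every range of baselines and any fixed number of covariates (Theorem 3). With two or more covariates, the same limit applies to detecting an interaction.

Second, for one covariate and a range of baselines containing zero, we obtain the sharp asymptotic information bound (Theorems 2 and 4). Feedback can erase the information in the last $T^*$ bins of each trial. Under an averaging condition it can, to first order, erase no more.

Third, we give a one-pass algorithm for $s$ interactions among $P$ candidates (Theorem 1). It needs order $s$ bins per trial, besides those reserved for removing bias, and order $s^2\log P$ trials up to logarithmic factors.

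Section 2 describes the model and the estimators, and Section 3 gives the limits on all methods. Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Methods

### 2.1 Logistic model with trial-specific baselines

Fix a target neuron. Let $S_{jt}=1$ if it spikes in bin $t$ of trial $j$, and $S_{jt}=-1$ otherwise. The covariates $X_{jt}\in[-1,1]^P$ describe its own history and that of the other recorded neurons.

Let $\mathcal F_{jt}$, $0\le t\le T$, be $\sigma$-fields that increase in the order of recording; they may include unobserved activity. The baseline $\alpha_j$ is $\mathcal F_{j0}$-measurable, $X_{jt}$ is $\mathcal F_{j,t-1}$-measurable, and $S_{jt}$ is $\mathcal F_{jt}$-measurable. With $\sigma(x)=1/(1+e^{-x})$, the model is

$$p_{jt}=\Pr(S_{jt}=1\mid\mathcal F_{j,t-1})=\sigma(\alpha_j+\beta\cdot X_{jt}).\tag{1}$$

We observe only the $X_{jt}$ and $S_{jt}$. We impose two conditions, with $b>0$, $\alpha_-<\alpha_+$, $\ell\ge1$ and $\nu>0$.

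**(A)** $\|\beta\|_1\le b$, at most $s$ entries of $\beta$ are nonzero, and $\alpha_j\in[\alpha_-,\alpha_+]$.

**(B)** $\operatorname{Var}(v\cdot X_{jt}\mid\mathcal F_{j,t-\ell-1})\ge\nu\|v\|_2^2$ for all $v$ and all $t>\ell$.

Condition (B) expresses spiking noise. In a logistic network of bounded degree it holds with $\nu$ independent of the number of neurons (Lemma 4). Nothing else is assumed about the covariates, and a baseline may depend on all earlier trials.

The letters $c$ and $K$ denote positive constants that depend only on $b,\alpha_\pm,\ell,\nu$ and may change between occurrences. In Theorems 2–4, where $P$ is fixed and $s=P$, they may also depend on $P$.

### 2.2 A balanced score

We weight each bin by a positive function $d(S,\eta)$ such that, for some constant $a$,

$$d(1,\eta)/d(-1,\eta)=e^{-a-\eta}.\tag{2}$$

We use two such rules, each with an associated number $\rho<1$.

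* Rule I: $d(S,\eta)=1-S\tanh(\eta/2)$, with $a=0$ and $\rho=\tanh(b/2)$.
* Rule II: $d(-1,\eta)=1$ and $d(1,\eta)=e^{-b-\eta}$, with $a=b$ and $\rho=\sigma(\alpha_++b)$.

Under Rule II, $\rho$ is the largest possible spike probability, so this rule suits low firing rates.

Write $T=n+m$. For a candidate coefficient $\theta$ and one trial, let $\eta_t=\theta\cdot X_t$, truncated to $[-b,b]$ when $t>n$. Put $d_t=d(S_t,\eta_t)$ and $\kappa=1/\max\{d(\pm1,\eta):|\eta|\le3b\}$. Starting from $R_0=0$, compute

$$Z_t=\begin{cases}X_t-\kappa R_{t-1},&t\le n,\\-R_{t-1},&t>n,\end{cases}\qquad R_t=R_{t-1}+d_tZ_t,\qquad\Psi(\theta)=\sum_{t=1}^TS_td_tZ_t.\tag{3}$$

We call $\Psi$ the balanced score. At $\theta=\beta$, Eq. (2) gives

$$E(S_td_t\mid\text{past})=\tanh\{(\alpha-a)/2\}\,E(d_t\mid\text{past}).$$

The unknown baseline thus enters as a single multiplier, and the conditional bias of $\Psi$ is that multiplier times the mean of $R_T$. In each of the last $m$ bins, $R_t=(1-d_t)R_{t-1}$. The bias is therefore at most $K\rho^m$, whatever the feedback.

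Using later observations to cancel a fixed effect goes back to Arellano and Bover (1995) and Wooldridge (1997). The recursion for $R_t$ is related to the online decorrelation of Deshpande et al. (2018) for linear models, and the weights resemble those of interaction screening (Vuffray et al. 2016).

### 2.3 $L_1$-constrained estimation

We do not minimize a loss, because $\Psi$ need not be a gradient. Instead we use exponentiated updates, as Klivans and Meka (2017) did for Ising models, in stages separated by thresholding, as in Juditsky et al. (2023).

A stage has a center $\theta^\circ$, a radius $r$, a step size $\lambda$ and $N$ new trials. It keeps probabilities $w_j(v)$, initially uniform, on the $2P$ signed coordinate vectors $v$. On trial $j$ it sets

$$\theta_j=\theta^\circ+r\sum_vw_j(v)v,\qquad w_{j+1}(v)\propto w_j(v)\exp\{\lambda v\cdot\Psi_j(\theta_j)\}.$$

It then averages the $\theta_j$ and keeps the $s$ entries of largest magnitude. The result is the next center, and the radius is halved. We start from $\theta^\circ=0$ and $r=b$, and call the last center $\hat\beta$. The Appendix specifies $\lambda$, $N$ and the number of stages from the constants in (A) and (B).

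**Theorem 1** *Assume (1), (A) and (B), and use either rule. Let $0<\varepsilon<1$ and $L=\log(4P/\varepsilon)$. If $n\ge Ks$ and $J\ge Ks^2L\log^2(JT)$, then with probability at least $1-\varepsilon$,*

$$\|\hat\beta-\beta\|_2\le K\sqrt s\left(\sqrt{\frac L{Jn}}+\frac{\rho^m}n\right).$$

*The computation takes $O(JTP)$ operations.*

The first term is the usual lasso rate. If the nonzero entries have magnitude at least $\beta_{\min}$ and the bound is below $\beta_{\min}/2$, thresholding at $\beta_{\min}/2$ recovers all signs with no false positives. For $C$ target neurons, replace $\varepsilon$ by $\varepsilon/C$.

The main step of the proof is a telescoping inequality that holds along every path. It shows that the mean of $\Psi(\theta)$ points toward $\beta$, up to boundary terms, even when $\theta$ is far from $\beta$.

### 2.4 Efficient estimation and confidence intervals

Now fix $P$ and consider a sequence of models with $J\ge T\to\infty$. Put

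$$T^*=\frac{\log J}{2\log(1/\rho)},\qquad m=\lceil T^*\rceil,\qquad n=T-m.$$

Let $\omega_{jt}=p_{jt}(1-p_{jt})$. For the information to have a limit we need an averaging condition.

**(C)** There are random vectors $\bar x_j\in[-1,1]^P$, a fixed function $\phi(k)\to0$ and a positive definite matrix $I$ such that

$$E\Big\|\frac1k\sum_{i=t+1}^{t+k}\omega_{ji}(X_{ji}-\bar x_j)\Big\|_2\le\phi(k)\qquad(0\le t\le n-k),$$

and $(Jn)^{-1}\sum_j\sum_{t\le n}\omega_{jt}(X_{jt}-\bar x_j)(X_{jt}-\bar x_j)^\top\to I$ in probability.

The matrix $I$ is the information per bin of a logistic fit with one intercept per trial.

Compute a pilot $\theta$ by Theorem 1 from the first $\lceil J/\log n\rceil$ trials, with $\varepsilon=1/\log n$. On the remaining trials, use (3) with $\kappa=n^{-1/4}$ and with $Z_t=h_t(X_t-\kappa R_{t-1})$ for $t\le n$. Here

$$h_t=\frac1{\gamma(\hat\mu_{t-1},\eta_t)},\qquad\gamma(\mu,\eta)=(1-\mu)d(1,\eta)+(1+\mu)d(-1,\eta),\qquad\hat\mu_t=\frac{\sum_{i\le t}S_id_i}{\sum_{i\le t}d_i},$$

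and $\hat\mu_0=0$. Summing over these trials, define

$$\hat H=\sum_j\sum_{t\le n}\tfrac12(1-\hat\mu_{j,t-1}^2)\,d_{jt}Z_{jt}X_{jt}^\top,\qquad\tilde\beta=\theta+\hat H^{-1}\sum_j\Psi_j(\theta).$$

**Theorem 2** *Assume (1) and (A)–(C), with $P$ fixed, $J\ge T\to\infty$ and $\limsup T^*/T<1$. Under either rule, $\hat H/(Jn)\to I$ in probability, and*

$$\sqrt{J(T-T^*)}\,(\tilde\beta-\beta)\to N(0,I^{-1})\quad\text{in distribution}.$$

Simultaneous confidence intervals follow in the usual way. Trials need not be independent, and their number may be exponential in their length.

## 3 Limits on all methods

### 3.1 The smallest resolvable interaction

Consider models with independent, identically distributed trials that satisfy (1), (A) and (B). Call two of them *indistinguishable* if they give the same law to $(X_1,S_1,\dots,X_T,S_T)$. Let $W_T$ be the supremum of $\|\beta-\beta'\|_2$ over indistinguishable pairs.

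Let $\alpha_0$ be the point of $[\alpha_-,\alpha_+]$ nearest to zero. Put $p_\pm=\sigma(\alpha_0\pm b)$ and

$$\rho_*=\frac{p_+-p_-}{1+|p_++p_--1|}.\tag{4}$$

If $\alpha_0=0$, then $\rho_*=\tanh(b/2)$.

**Theorem 3** *Fix $P$, and let $\nu\le\nu_0$, where $\nu_0>0$ depends only on $b$ and $\alpha_\pm$. For every $T\ge1$,*

$$c\,T^{-2}\rho_*^T\le W_T\le K\rho_*^T.$$

*The lower bound holds with binary covariates. If $P\ge2$, it holds for a pair in which one coefficient is zero in the first model, and has magnitude $cT^{-2}\rho_*^T$ and either prescribed sign in the second.*

With a single binary covariate the sign is identified (Bonhomme et al. 2023). The last assertion shows that this fails once a second covariate is present.

For an example, take one input that raises the firing rate from 10 Hz to 70 Hz on the most excitable trials, with 1 ms bins. Then $\rho_*=1/32$.

The lower bound uses three nearby baselines. A small change of coefficient is hidden in one bin by altering how the covariate depends on the baseline. This leaves a residue, which the next bin must hide in turn. An exact identity shows that, for suitable feedback, the relative residue grows by essentially at most $1/\rho_*$ per bin.

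### 3.2 The information lost

**Theorem 4** *Let $P=1$, $0\in[\alpha_-,\alpha_+]$ and $\nu\le\nu_0$. Take $\rho=\tanh(b/2)$ in the definition of $T^*$, and let $J\ge T\to\infty$.*

*(a) If $T/T^*\to\zeta\in(0,1)$, the minimax error under (1), (A) and (B) is $J^{-\zeta/2+o(1)}$. Theorem 1 attains this with probability $1-\varepsilon$ for any fixed $\varepsilon$. Every estimator errs by this much with probability at least $1/2$ in some model.*

*(b) Suppose $\limsup T^*/T<1$, and put $I_0=(1-\rho^2)/4$. There are models indexed by $\beta\in[b-cJ^{-1/2},b]$ that satisfy (1) and (A)–(C), with $I=I_0$ along every sequence of $\beta$, such that every estimator $\check\beta$ obeys*

$$\lim_{A\to\infty}\ \liminf_{T\to\infty}\ \sup_\beta E_\beta\min\{J(T-T^*)I_0(\check\beta-\beta)^2,\ A^2\}\ge1.$$

By Theorem 2, $\tilde\beta$ with Rule I attains equality in (b). The worst-case effective length of a trial is therefore $T-T^*$, to first order. In these models each further trial slightly shortens the usable part of all the others.

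## 4 Discussion

Unknown baselines with unrestricted feedback destroy identification, but the damage is confined to the end of each trial. At cortical firing rates that end is short. For 574 trials, the size of one data set of Zhao et al. (2012), and spike probabilities of at most 0.35, Rule II reserves four of the 200 bins. This indicates the scale only. Our constants $K$ are not optimized, and we have not tested the estimators on data.

The baseline must be constant within a trial, and unrecorded activity may affect the target only through the baseline and the covariates. Theorem 1 takes $s$ and the constants in (A) and (B) as inputs.

The lower bounds are worst-case statements. They let $X_{t+1}$ depend on $S_t$, as it does when two neurons can be synchronous within a bin. A fully specified network may allow more (Dano 2023). Finally, Theorem 3 is sharp in the exponent for every range of baselines, but we have proved the matching information bound only when that range contains zero.

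## Appendix

For a single trial we drop $j$ and write $E_0$ for expectation given $\mathcal F_{j0}$. The candidate $\theta$ is $\mathcal F_{j0}$-measurable, and $\delta=\theta-\beta$. Put

$$f(x)=\tanh\{(\alpha-a-x)/2\},\qquad\mu=f(0),\qquad\mu_t=f(\eta_t-\beta\cdot X_t).$$

Truncation cannot move $\eta_t$ away from $\beta\cdot X_t$, so $|\mu_t-\mu|\le\|\delta\|_1/2$ in every bin.

**Lemma 1** *For any $d$ satisfying (2) and any bounded predictable $Z_t$,*

$$\Psi=M+\mu R_T+\sum_{t=1}^T(\mu_t-\mu)d_tZ_t,\qquad M=\sum_{t=1}^T(S_t-\mu_t)d_tZ_t,\tag{5}$$

*and the terms of $M$ are martingale differences. Moreover,*

$$(S_t-\mu_t)d_t=\gamma(\mu_t,\eta_t)(1_{\{S_t=1\}}-p_t),\qquad E(d_t\mid\mathcal F_{t-1})=\frac{2\omega_t\gamma(\mu_t,\eta_t)}{1-\mu_t^2}.\tag{6}$$

*Proof* By (1) and (2), the ratio of $p_td(1,\eta_t)$ to $(1-p_t)d(-1,\eta_t)$ is $(1+\mu_t)/(1-\mu_t)$. These two numbers are therefore $\frac12(1\pm\mu_t)E(d_t\mid\mathcal F_{t-1})$. This gives the martingale property, and substitution in $\gamma$ gives the second identity in (6). Both sides of the first identity have conditional mean zero, and both increase by $\gamma(\mu_t,\eta_t)$ when $S_t$ changes from $-1$ to $1$. Equation (5) follows from $R_T=\sum d_tZ_t$. ∎

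**Lemma 2** *For the score (3), with $\|\delta\|_1\le2r\le2b$ and $n\ge2\ell$:*

*(a) $\|\kappa R_t\|_\infty\le1$ for $t\le n$. Also $\|\kappa R_{n+k}\|_\infty\le(1-e^{-2b})^k$ and $E_0\|\kappa R_{n+k}\|_\infty\le\rho^k$.*

*(b) $\delta\cdot E_0\Psi\le-cn\|\delta\|_2^2+K\|\delta\|_1^2+K\rho^m\|\delta\|_1$.*

*(c) Let $V=n+n^2r^2$. If $\|v\|_1\le2$ and $\lambda^2V\le1$, then $E_0e^{\lambda v\cdot\Psi}\le1+\lambda v\cdot E_0\Psi+K\lambda^2V$.*

*Proof* (a) For $t\le n$ we have $|\eta_t|\le3b$, so $\kappa d_t\le1$. Hence $\kappa R_t$ is a convex combination of $\kappa R_{t-1}$ and $X_t$. For $t>n$ we have $R_t=(1-d_t)R_{t-1}$. Under Rule I, $|1-d_t|\le\tanh(b/2)\le1-e^{-2b}$. Under Rule II, $|1-d_t|\le(1-e^{-2b})1_{\{S_t=1\}}$.

(b) Let $g=\mu-f$ and $G(y)=\int_0^yg$. On $[-2b,2b]$ we have $g'\ge c$ and $G\ge0$. For $t\le n$ put $x_t=\delta\cdot X_t$, $y_t=\kappa\delta\cdot R_t$ and $z_t=x_t-y_{t-1}$. Then $y_t-y_{t-1}=\kappa d_tz_t$, with $c\le\kappa d_t\le1$. Consequently

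$$\kappa d_tz_tg(x_t)-G(y_t)+G(y_{t-1})=\int_{y_{t-1}}^{y_t}\{g(x_t)-g(y)\}\,dy\ge cz_t^2\int_0^{\kappa d_t}(1-u)\,du.$$

Summing, and using $G(y_n)\ge0=G(y_0)$, gives

$$\delta\cdot\sum_{t\le n}(\mu_t-\mu)d_tZ_t=-\sum_{t\le n}d_tz_tg(x_t)\le-c\sum_{t\le n}z_t^2.$$

For $\ell<t\le n$,

$$x_t-y_{t-\ell-1}=z_t+\sum_{i=t-\ell}^{t-1}\kappa d_iz_i,$$

and $y_{t-\ell-1}$ is $\mathcal F_{t-\ell-1}$-measurable. By (B) and the Cauchy–Schwarz inequality, $\nu\|\delta\|_2^2\le(\ell+1)\sum_{i=t-\ell}^tE_0z_i^2$. Thus $\sum_{t\le n}E_0z_t^2\ge cn\|\delta\|_2^2$.

For the other terms of (5) we need only

$$E_0\|R_{n+k}\|_\infty\le K\rho^k\qquad(0\le k\le m).\tag{7}$$

It bounds the contribution of $\mu R_T$ by $K\rho^m\|\delta\|_1$, and that of the bins $t>n$ by $K\|\delta\|_1^2$.

(c) By (a) and (5), $\|\Psi-M\|_\infty\le K\sqrt V$. The increments of $v\cdot M$ have deterministic bounds whose squares sum to at most $Kn$. Azuma's inequality then shows that $U=v\cdot\Psi/\sqrt V$ satisfies $E_0U^2e^{|U|}\le K$. Now use $e^x\le1+x+x^2e^{|x|}$. ∎

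**Proof of Theorem 1** Consider a stage with $\|\theta^\circ-\beta\|_1\le r\le b$. Write $\beta-\theta^\circ=r\bar v$, so that $\bar v$ is in the convex hull of the signed coordinate vectors. The errors $\delta_j=\theta_j-\beta$ satisfy $\|\delta_j\|_1\le2r$. Put

$$U_j=\sum_vw_j(v)\exp\{\lambda(v-\bar v)\cdot\Psi_j(\theta_j)\}.$$

The update rule gives

$$\prod_{j=1}^NU_j=\frac1{2P}\sum_v\exp\Big\{\lambda(v-\bar v)\cdot\sum_j\Psi_j(\theta_j)\Big\}\ge\frac1{2P},$$

because at least one exponent is nonnegative. Since $\sum_vw_j(v)(v-\bar v)=\delta_j/r$, Lemma 2 gives $E(U_j\mid\mathcal F_{j0})\le e^{D_j}$ whenever $\lambda^2V\le1$, where

$$D_j=\lambda\{-cn\|\delta_j\|_2^2/r+Kr+K\rho^m\}+K\lambda^2V.$$

Thus $\prod_jU_je^{-D_j}$ has mean at most one. For $L'\ge1$, Markov's inequality gives $\sum_jD_j\ge-L'$, except with probability $2Pe^{-L'}$. Choose

$$N=\big\lceil K_1s^2L'\{1+(nr^2)^{-1}\}\big\rceil,\qquad\lambda=\sqrt{L'/(NV)}.$$

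By convexity, the average $\bar\theta$ of the $\theta_j$ then satisfies

$$\|\bar\theta-\beta\|_2^2\le K\Big(\frac{r^2}n+\frac{r\rho^m}n+\frac rn\sqrt{\frac{L'V}N}\Big)\le\frac{r^2}{32s},$$

provided $K_1$ is large, $n\ge K_1s$ and $r\ge K_1s\rho^m/n$.

The new center is a nearest $s$-sparse vector to $\bar\theta$. Its Euclidean error is therefore at most $2\|\bar\theta-\beta\|_2\le r/\sqrt{8s}$. That error has at most $2s$ nonzero entries, so its $L_1$ norm is at most $r/2$, as the next stage requires.

Put $r_*=K_2s\{\sqrt{L/(Jn)}+\rho^m/n\}$, with $K_2\ge K_1$ large. The hypotheses ensure $r_*\le b$. Run all stages of radius at least $r_*$; their number $k_*$ is at most $K\log(JT)$. In the $i$th stage from the end take $L'=iL$. The failure probabilities sum to at most $\sum_{i\ge1}2Pe^{-iL}\le\varepsilon$. The number of trials used is at most

$$2K_1s^2L\{k_*^2+2/(nr_*^2)\}\le J.$$

The last radius is below $2r_*$, which gives the error bound. Each bin costs $O(P)$ operations. ∎

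**Proof of Theorem 2** By Theorem 1 and $\rho^m\le J^{-1/2}$, the pilot satisfies $\|\delta\|_2\le\log n/\sqrt{Jn}$ with probability tending to one. For the analysis, replace it by $\beta$ when this fails.

The numbers $h_t$ and $d_t$ are bounded above and below, and $\kappa\to0$. So Lemma 2(a) holds for the modified score when $n$ is large. Lemma 1 gives

$$E|\hat\mu_t-\mu|\le K(t^{-1/2}+E\|\delta\|_2)\le Kt^{-1/2}\qquad(1\le t\le n).\tag{8}$$

For $t\le n$, $\mu_t-\mu=-\frac12(1-\mu^2)X_t\cdot\delta+O(\|\delta\|_2^2)$. Replacing $\mu$ by $\hat\mu_{t-1}$ in the linear term and using (5) and (8), we get

$$\sum_j\Psi_j=\sum_jM_j-\hat H\delta+O_p\big(J\sqrt n\,\|\delta\|_2+Jn\|\delta\|_2^2+J\|\delta\|_2/\kappa+J\rho^m/\kappa\big).\tag{9}$$

Each remainder is $o_p(\sqrt{Jn})$.

We next show that $u_t=\kappa R_t-\bar x$ is small. Let $k=\lfloor n^{1/8}\rfloor$ and $k\le t\le n-k$. With sums over $t<i\le t+k$,

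$$u_{t+k}=\Big(1-\kappa\sum h_id_i\Big)u_t+\kappa\sum h_id_i(X_i-\bar x)+O(\kappa^2k^2).$$

By (6) and (8), $h_id_i$ is the sum of $2\omega_i/(1-\mu^2)$, a bounded martingale difference, and a term of expected magnitude $O(k^{-1/2})$. Condition (C) therefore gives

$$E\|u_{t+k}\|_2\le(1-c\kappa k)E\|u_t\|_2+K\kappa k\{\phi(k)+k^{-1/2}+\kappa k\}.$$

Iteration shows that $E\|u_t\|_2\to0$, uniformly in $j$ and $\sqrt n\le t\le n$.

By (6), the conditional covariance of the $t$th term of $M$, for $t\le n$, is

$$\omega_t\{h_t\gamma(\mu_t,\eta_t)\}^2(X_t-\kappa R_{t-1})(X_t-\kappa R_{t-1})^\top.$$

By (8), the bound on $u_t$ and (C), these matrices sum over bins and trials to $Jn\{I+o_p(1)\}$. The omitted pilot trials are a vanishing fraction, and the bins $t>n$ add only $O(J\sqrt n)$. All increments are $O(n^{1/4})$. The martingale central limit theorem (Hall and Heyde 1980, Chapter 3) gives $(Jn)^{-1/2}\sum_jM_j\to N(0,I)$.

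In $\hat H$, replace $d_t$ by its conditional mean, at a cost of $O_p(\sqrt{Jn})$. The same approximations give

$$\hat H=\sum_j\sum_{t\le n}\omega_{jt}(X_{jt}-\bar x_j)X_{jt}^\top+o_p(Jn).$$

By (C) with $k=n$, the last factor may be replaced by $(X_{jt}-\bar x_j)^\top$. Hence $\hat H/(Jn)\to I$. The theorem follows from (9), since $n/(T-T^*)\to1$. ∎

For the lower bounds we construct a *reference law* for one trial. From here on let $\mu=\tanh(\alpha/2)$, $\mu_0=\tanh(\alpha_0/2)$ and $\tau_b=\tanh(b/2)$. Substitution in (4) gives

$$\rho_*=\frac{\tau_b(1-|\mu_0|)}{1-\tau_b^2|\mu_0|}.\tag{10}$$

Let $\mu$ be uniform on three admissible, equally spaced points, starting at $\mu_0$, with spacing $c/T$. The covariate takes the values $\pm1$, and $X_1$ is uniform. Given the past and $S_t=y$, the next covariate equals $x'$ with probability

$$q(x'\mid y)=\frac{(1+x'y\tau_b)(1+x'\tau_b\mu_0)}{2(1+y\tau_b^2\mu_0)}.$$

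Let $\theta=b-\Delta$ and $1\le m\le T$. The log odds of a spike are $\alpha+\theta X_t$ in the first $T-m$ bins, and $\alpha+\theta X_t+\Delta\xi_t$ in the last $m$. Either $\xi_t=X_t$ throughout, or the $\xi_t$ are observed independent fair signs, each drawn just before $X_t$.

**Lemma 3** *If $0\le\Delta\le cT^{-2}\rho_*^m$, the observed reference law is also produced by a model with log odds $\alpha+\theta X_t$ in every bin. This model has the same baseline distribution and agrees with the reference in the first $T-m$ bins. Its conditional probabilities for $X_t$ are bounded below by a positive constant.*

*Proof* Regard functions of $\mu$ as vectors in $\mathbb R^3$, multiplied entrywise. Let $\langle e\rangle$ be the sum of the entries, and let $\mathcal E=\{e:\langle e\rangle=0\}$. With $\tau=\tanh(\theta/2)$, the required probability of $S_t=y$ given $X_t=x$ is

$$\Lambda(y\mid x)=\frac{(1+yx\tau)(1+y\mu)}{2(1+x\tau\mu)}.$$

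The reference probability $\tilde\Lambda$ differs from it by $O(\Delta)$.

Let $D=(1,-2,1)$ and $u_x=(1+x\tau\mu)D$. The vectors $u_{\pm1}$ form a basis of $\mathcal E$. Since $(\mu-\mu_0)D$ is a multiple of $(0,-1,1)$ of order $1/T$, the coordinates of any $e\in\mathcal E$ in this basis are at most $KT\|e\|_\infty$. Direct multiplication gives

$$\Lambda(y\mid x)\,u_x=\sum_{x'=\pm1}\frac{(1+yx\tau)(1+x'y/\tau)}4\,u_{x'}.\tag{11}$$

For an observed history $H$, let $Q_H\in\mathbb R^3$ hold the reference joint probabilities of $H$ and $\mu$. Let $\pi_H$ be the reference probability of $H$ given $\mu=\mu_0$. The three baselines are within $O(1/T)$ of each other, so $c\pi_H\le Q_H\le K\pi_H$ entrywise.

We construct new joint probabilities $Q_H+e_H$ with $e_H\in\mathcal E$, which leaves the observed law unchanged. Set $e_H=0$ through bin $T-m$. When an independent sign $\xi_t$ is drawn, $Q$, $e$ and $\pi$ are all halved; we suppress this step.

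Suppose $e_H$ is defined and the next observation is the covariate $x$. Choose a multiple $f_{Hx}$ of $(-1,0,1)$ such that

$$\langle\Lambda(1\mid x)(Q_{Hx}+f_{Hx})\rangle=\langle\tilde\Lambda(1\mid x)Q_{Hx}\rangle.$$

The same equality then holds for $y=-1$. The derivative of $\Lambda(1\mid x)$ in $\mu$ is bounded below, so $\|f_{Hx}\|_\infty\le KT\Delta\pi_{Hx}$. Define numbers $k_{Hx}$ and the next perturbations by

$$\sum_xk_{Hx}u_x=e_H-\sum_xf_{Hx},\qquad e_{Hx}=f_{Hx}+k_{Hx}u_x,$$

$$Q_{Hxy}+e_{Hxy}=\Lambda(y\mid x)(Q_{Hx}+e_{Hx}).\tag{12}$$

Then $\sum_xe_{Hx}=e_H$. By (11) and the choice of $f_{Hx}$, the vector $e_{Hxy}$ lies in $\mathcal E$ and differs from $k_{Hx}\Lambda(y\mid x)u_x$ by $O(T\Delta\pi_{Hx})$. Hence

$$|k_{Hxyx'}|\le\frac{(1+yx\tau)(1+x'y\tau)}{4\tau}|k_{Hx}|+KT^2\Delta\pi_{Hx}.$$

Put $\bar\pi_{Hx}=\pi_{Hx}/(1+x\tau_b\mu_0)$. The choice of $q$ gives

$$\frac{\bar\pi_{Hxyx'}}{\bar\pi_{Hx}}=\{1+O(\Delta)\}\,\frac{(1+yx\tau_b)(1+x'y\tau_b)}4\cdot\frac{1+y\mu_0}{1+y\tau_b^2\mu_0}.$$

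By (10), the last fraction is at least $\rho_*/\tau_b$. Let $B_i$ be the largest value of $|k_{Hx}|/\bar\pi_{Hx}$ in the $i$th of the last $m$ bins. We have shown that

$$B_1\le KT^2\Delta,\qquad B_{i+1}\le(1+K\Delta)B_i/\rho_*+KT^2\Delta.$$

Since $m\Delta\le1$, it follows that $B_i\le KT^2\Delta\rho_*^{-m}$.

For small enough $c$, therefore, $|e_H|\le Q_H/2$ entrywise for every history. The ratios $(Q_{Hx}+e_{Hx})/(Q_H+e_H)$ are then valid conditional probabilities for the covariate, each at least one third of its reference value. By (12), the spikes follow $\Lambda$. ∎

In these models take independent trials. Let $\mathcal F_t$ be generated by the earlier trials, the baseline, the first $t$ bins and the covariates of bin $t+1$. Given $\mathcal F_{t-2}$, each value of $X_t$, or of $(X_t,\xi_t)$ when $\xi_t$ is an independent sign, has probability bounded below. So (B) holds for every $\ell\ge1$ with some $\nu_0>0$. Further covariates can be independent fair signs with zero coefficients.

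**Proof of Theorem 3** For the lower bound, apply Lemma 3 with $m=T$ and $\Delta=cT^{-2}\rho_*^T$. Taking $\xi_t=X_t$ makes the coefficients $b$ and $b-\Delta$ indistinguishable. Taking independent signs, with $\pm\xi_t$ as the second covariate, makes $(b-\Delta,\pm\Delta)$ indistinguishable from $(b-\Delta,0)$.

For the upper bound, take an indistinguishable pair and put $\delta=\beta'-\beta$. Fix $n\ge2\ell$ so large that $cn-KP\ge1$ for the constants of Lemma 2(b). We may assume $T>n$. The mean of $\Psi(\beta')$ is the same in both models. In the second model its norm is at most $K\rho^T$, by (5) and (7). In the first,

$$\delta\cdot E\Psi(\beta')\le-\|\delta\|_2^2+K\rho^T\|\delta\|_2.$$

Hence $\|\delta\|_2\le K\rho^T$. Rule I gives $\|\delta\|_2\le K\tanh(b/2)^T$, which settles the case $\alpha_0=0$.

Otherwise we may suppose $\alpha_0=\alpha_+<0$, after changing the signs of $S$, $\alpha$ and $\beta$ if necessary. Put $u=e^{\alpha_0}$ and use a third rule satisfying (2):

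$$d(-1,\eta)=1,\qquad d(1,\eta)=ve^{-\eta},\qquad v=\frac{\cosh b+u}{1+u\cosh b}.$$

For $\alpha\le\alpha_0$ and $|\eta|\le b$,

$$\sigma(\alpha+\eta)\,|1-ve^{-\eta}|\le\frac{u|e^\eta-v|}{1+ue^\eta}\le\frac{u\sinh b}{1+u\cosh b}=\rho_*.$$

The second inequality holds because $u(e^\eta-v)/(1+ue^\eta)$ is increasing and equals $\pm\rho_*$ at $\eta=\pm b$.

Thus, for $t>n$, the conditional mean of $|1-d_t|$ is at most $\rho_*$ in the second model, and at most $\rho_*+K\|\delta\|_2$ in the first. The bound from Rule I gives $T\|\delta\|_2\le K$. So (7) holds in both models with $\rho_*$ in place of $\rho$. The proof of Lemma 2(b) used the last $m$ bins only through (7) and the boundedness of $d$. The preceding argument therefore applies to this rule and gives $\|\delta\|_2\le K\rho_*^T$. ∎

**Proof of Theorem 4** (a) Here $\rho^T=J^{-\zeta/2+o(1)}$. Theorem 1 with a fixed large $n$ gives the upper bound. For the pair in Theorem 3, any estimator has the same law in both models. In one of them it misses by at least half the separation with probability at least $1/2$.

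(b) Let

$$m'=\max\{0,\lfloor T^*-2\log T/\log(1/\rho)\rfloor\}.$$

If $m'>0$, then $T^{-2}\rho^{m'}\ge J^{-1/2}$. For each $\beta\in[b-cJ^{-1/2},b]$, take the model of Lemma 3 with $\theta=\beta$, $\xi_t=X_t$ and $m=m'$. Its observed law is that of a process with coefficient $\beta$ in the first $T-m'$ bins and the fixed coefficient $b$ afterwards. If $m'=0$, take that process itself.

In the first $n\le T-m'$ bins, given the baseline, $X_t$ is a two-state Markov chain. Its transition probabilities are bounded below and become symmetric as $T\to\infty$. Also $\omega_t\to I_0$ uniformly. Let $\bar x_j$ be the $\omega$-weighted stationary mean of this chain, which tends to zero. Then (C) holds with $\phi(k)=Kk^{-1/2}$ and $I=I_0$.

In the reference process, neither the baseline distribution nor $q$ depends on $\beta$. The Fisher information of the observations is at most that obtained by also revealing the baselines of this process. With $N=J(T-T^*)I_0$, it is therefore at most

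$$J\sum_{t\le T-m'}E\omega_t=N\{1+o(1)\},$$

uniformly in $\beta$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error below by the reciprocal of the mean Fisher information plus the information of the prior. It applies here because the sample space is finite and the probabilities are smooth and positive. Use the cosine-squared prior on $[b-A/\sqrt N,b]$, which has information $4\pi^2N/A^2$. This interval is admissible for large $T$.

Projecting $\check\beta$ onto the interval gives a squared error of at most $\min\{(\check\beta-\beta)^2,A^2/N\}$. Consequently

$$\sup_\beta E_\beta\min\{N(\check\beta-\beta)^2,A^2\}\ge\frac1{1+o(1)+4\pi^2/A^2}.$$

Let $T\to\infty$ and then $A\to\infty$. ∎

**Lemma 4** *Suppose every neuron of a network follows (1) and (A), and the neurons are conditionally independent within each bin. Suppose each covariate is the average of one neuron's spike signs over a set of lags in $\{1,\dots,\ell\}$, with disjoint sets for the same neuron. If in-degrees and out-degrees are bounded, then (B) holds with $\nu$ independent of the number of neurons.*

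*Proof* Let $\mathbf S_t$ collect the spike signs of all neurons. Write $v\cdot X_t=\sum_{i=1}^\ell v_i\cdot\mathbf S_{t-i}$, where $\sum_i\|v_i\|_2^2\ge\|v\|_2^2/\ell$. Put $U_i=\sum_{k\ge i}v_k\cdot\mathbf S_{t-k}$, and let sd denote standard deviation given $\mathcal F_{t-\ell-1}$.

Conditional independence in bin $t-i$ gives $\operatorname{sd}(U_i)\ge c\|v_i\|_2$. Now generate the last $\ell$ bins from independent uniform variables. By the degree bounds, each entry of $\mathbf S_{t-i}$ shares such a variable with only boundedly many others. Hence $\operatorname{sd}(v_i\cdot\mathbf S_{t-i})\le K\|v_i\|_2$, where $K$ also depends on the degree bounds.

It follows that $\operatorname{sd}(U_{i+1})\le K\operatorname{sd}(U_i)$. By induction, $\|v_i\|_2\le K\operatorname{sd}(U_1)$ for every $i\le\ell$, which proves (B). ∎

## References

Amarasingham, A., Harrison, M. T., Hatsopoulos, N. G., & Geman, S. (2012). Conditional modeling and the jitter method of spike resampling. *Journal of Neurophysiology, 107*, 517–531.

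Arellano, M., & Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics, 68*, 29–51.

Beyhum, J., Dhaene, G., Pakel, C., & Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., Dano, K., & Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

Bonhomme, S., Dano, K., & Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Bonhomme, S., Jochmans, K., & Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Brody, C. D. (1999). Correlations without synchrony. *Neural Computation, 11*, 1537–1551.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

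Deshpande, Y., Mackey, L., Syrgkanis, V., & Taddy, M. (2018). Accurate inference for adaptive linear models. In *International Conference on Machine Learning*.

Dhaene, G., & Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies, 82*, 991–1030.

Dhaene, G., & Weidner, M. (2023). Approximate functional differencing. *SERIEs, 14*.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Hahn, J., & Kuersteiner, G. (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. *Econometric Theory, 27*, 1152–1191.

Hall, E. C., Raskutti, G., & Willett, R. M. (2019). Learning high-dimensional generalized linear autoregressive models. *IEEE Transactions on Information Theory, 65*, 2401–2422.

Hall, P., & Heyde, C. C. (1980). *Martingale limit theory and its application*. New York: Academic Press.

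Honoré, B. E., & Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica, 68*, 839–874.

Honoré, B. E., & Weidner, M. (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

Juditsky, A., Kulunchakov, A., & Tsyntseus, H. (2023). Sparse recovery by reduced variance stochastic approximation. *Information and Inference, 12*, 851–896.

Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. In *IEEE Symposium on Foundations of Computer Science*.

Neyman, J., & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica, 16*, 1–32.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica, 49*, 1417–1426.

Ventura, V., Cai, C., & Kass, R. E. (2005). Trial-to-trial variability and its effect on time-varying dependency between two neurons. *Journal of Neurophysiology, 94*, 2928–2939.

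Vuffray, M., Misra, S., Lokhov, A., & Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems* (Vol. 29).

Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory, 13*, 667–678.

Zhao, M., Batista, A., Cunningham, J. P., Chestek, C., Rivera-Alvidrez, Z., Kalmar, R., Ryu, S., Shenoy, K., & Iyengar, S. (2012). An $L_1$-regularized logistic model for detecting short-term neuronal interactions. *Journal of Computational Neuroscience, 32*, 479–497.
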